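# Least squares cross-validation for robust equivariant kernel regression: a sharp tail threshold under regular designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bandwidth of a robust kernel smoother is often chosen by least squares cross-validation, which is not itself robust. We determine how heavy the error tails can be before this matters. The smoother is the kernel M-estimator with a bounded monotone score and a local MAD scale. The errors are i.i.d. with a smooth, positive, symmetric density, and are independent of a stationary ergodic sequence of functional covariates. The local sample size $k$ ranges from $n^\delta$ to $n^{1-\delta}$, with $\delta$ small. For evenly spread weights in any semi-metric space, we prove an oracle inequality that requires no moment of the errors. For regular designs with bias of order $(k/n)^\gamma$, we show that cross-validation is asymptotically optimal if and only if $t^{\alpha^*}\mathrm P(|\epsilon|>t)\to0$, where $\alpha^*=(2\gamma+1)/(\gamma+1)<2$. In the classical univariate case, $\alpha^*=5/3$. For the same designs and regularly varying tails of index $1<\alpha<\alpha^*$, we find the limit law of the selected bandwidth. It splits between two wrong powers of $n$, and the smoother then converges exactly at the rate of the sample mean.

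**Keywords:** Bandwidth selection · Functional data · Infinite variance · Oracle inequality · Robust equivariant regression.

**Mathematics Subject Classification:** Primary 62G35 · Secondary 62G08, 62G20.

## 1. Introduction

Kernel M-estimators with a local robust scale go back to Boente and Fraiman (1989). Boente and Vahnovan (2015) extended them to functional covariates, and Almanjahie et al. (2020) considered functional ergodic data. In its numerical work, the last paper selects the bandwidth by the rule of Ferraty and Vieu (2006), which minimizes $\sum_i(Y_i-\widehat\theta^{-i}(X_i))^2$. An outlier thus has bounded influence on each fit, but unbounded influence on the choice among the fits. For which error laws does the complete procedure keep the accuracy of the robust smoother?

For linear smoothers, the optimality of cross-validation is classical; see Härdle and Marron (1985), Li (1987) and, for functional data, Rachdi and Vieu (2007). These results assume moments well beyond the second. Härdle (1984) discussed cross-validation for M-smoothers. Simulations of Leung et al. (1993) showed that the least squares criterion can behave badly when outliers are present. Robust criteria were developed by Wang and Scott (1994), Cantoni and Ronchetti (2001) and Leung (2005). We know of no result that locates the point at which the least squares criterion fails, or that justifies it for a robust smoother with errors of infinite variance. The closest phenomenon is the moment threshold of Han and Wellner (2019), which concerns the rate of least squares estimators over a function class.

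The objective of this paper is to locate that point and to describe what happens beyond it, for symmetric errors independent of the covariates. We show that the price of the squared criterion is the error of the *sample mean of all the errors*. Under a regular design, cross-validation is optimal exactly when this error is negligible compared with the nonparametric one. Finite variance is therefore not needed, and harder smoothing problems tolerate heavier tails. For smooth regression on $D$ projection scores, under the conditions of Section 5, the critical tail index is $(D+4)/(D+2)$.

The main difficulty is that the leave-one-out fits are nonlinear and involve a median, while the errors that multiply them may have no moments. We control the moderate errors with a weighted form of the dyadic argument of Bousquet et al. (2020). The few large errors generate a random walk indexed by the bandwidth, and this walk determines the exact behavior.

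Section 2 defines the procedure, and Section 3 lists the assumptions. The main results are in Section 4. Section 5 applies them to projection semi-metrics, and Section 6 concludes. All proofs are in the Appendix.

## 2. The robust equivariant estimator and its cross-validation

Let $(\mathcal F,d)$ be a semi-metric space. We observe
$$Y_i=\theta(X_i)+\epsilon_i,\qquad X_i\in\mathcal F,\quad i=1,\dots,n.$$
For a finitely supported probability $\mu$ on $\mathbb R$, define the median and the median absolute deviation (MAD) by
$$m(\mu)=\inf\{y:\mu(-\infty,y]\ge\tfrac12\},\qquad s(\mu)=\inf\{r\ge0:\mu[m(\mu)-r,m(\mu)+r]\ge\tfrac12\}.$$
Let $T(\mu)$ be the midpoint of the set of zeros of $t\mapsto\Psi_\mu(t,s(\mu))$, where
$$\Psi_\mu(t,s)=\int\psi\Big(\frac{y-t}{s}\Big)\mu(\mathrm dy).$$
If $s(\mu)=0$, put $T(\mu)=m(\mu)$.

Fix $0<\delta<1/2$. The candidate bandwidths are labelled by the integers $k\in\mathcal K_n=[n^\delta,n^{1-\delta}]\cap\mathbb N$, where $k$ measures the local sample size. Put $w_{ii}(k)=0$ and
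$$w_{ij}(k)=\frac{K(d(X_i,X_j)/h)}{\sum_{l\ne i}K(d(X_i,X_l)/h)},\qquad j\ne i.$$
Here $h$ is either a global bandwidth $h_k$ or the distance from $X_i$ to its $k$th nearest neighbor. In the second case only the $k$ nearest neighbors receive weight, ties are broken by index, and $0/0=0$ inside $K$. The leave-one-out estimator and its error are
$$\widehat\theta_k^{-i}(X_i)=T\Big(\sum_jw_{ij}(k)\delta_{Y_j}\Big),\qquad \Delta_i(k)=\widehat\theta_k^{-i}(X_i)-\theta(X_i).$$

Fix a set $\mathcal S$ with $\mathrm P(X_1\in\mathcal S)>0$, and let $\mathcal I=\{i\le n:X_i\in\mathcal S\}$. The choice $\mathcal S=\mathcal F$ gives the untrimmed rule. The criterion and the loss are
$$\mathrm{CV}(k)=\sum_{i\in\mathcal I}\big(Y_i-\widehat\theta_k^{-i}(X_i)\big)^2,\qquad L(k)=\frac1n\sum_{i\in\mathcal I}\Delta_i(k)^2.$$
Let $\widehat k$ minimize $\mathrm{CV}$ over $\mathcal K_n$. We call cross-validation *asymptotically optimal* if
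$$L(\widehat k)\big/\min_{k\in\mathcal K_n}L(k)\xrightarrow{\mathrm P}1.$$

## 3. Notation, assumptions and comments

The letters $c,C$ denote positive constants that may change from line to line. We write $\ell=\log n$ and $\overline F(t)=\mathrm P(|\epsilon_1|>t)$. For $j\ne i$, let $r_{ij}\in\{1,\dots,n-1\}$ be the rank of $X_j$ among the neighbors of $X_i$.

**(A1)** The sequence $(X_i)$ is stationary and ergodic, and $\theta$ is bounded and measurable.

**(A2)** The $\epsilon_i$ are i.i.d. and independent of $(X_i)$. Their density $f$ is even, positive and of class $\mathcal C^2$, and $f,f',f''$ are bounded.

**(A3)** The score $\psi$ is odd and Lipschitz. Almost everywhere, $0\le\psi'(u)\le C(1+|u|)^{-3}$, and $\psi'\ge c$ near zero.

**(A4)** With probability tending to one, for all $i\in\mathcal I$ and $k\in\mathcal K_n$, the weights are defined, satisfy $0\le w_{ij}(k)\le C/k$, and are nonzero for at most $Ck$ indices $j$.

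**(A5)** (Regular design.) There are constants $\gamma,c_0>0$ with $\delta<\min(1,2\gamma)/(2\gamma+1)$. There are measurable functions $b,q$ on $\mathcal S$ with $|b|\le C$, $c\le q\le C$ and $B^2:=\mathrm E[b^2(X_1);X_1\in\mathcal S]>0$. There is a bounded, nonincreasing, left-continuous probability density $g$ on $(0,1]$, extended by zero. Write $b_i=b(X_i)$, $q_i=q(X_i)$ and $\rho_k=k^{-1/2}+(k/n)^\gamma$. With probability tending to one, the following hold for all $i\in\mathcal I$ and $k\in\mathcal K_n$:

- (i) $|\theta(X_j)-\theta(X_i)|\le C(k/n)^{\gamma/2}$ whenever $w_{ij}(k)>0$;
- (ii) $\big|\sum_jw_{ij}(k)\theta(X_j)-\theta(X_i)-(k/n)^\gamma b_i\big|\le n^{-c_0}\rho_k$;
- (iii) $\sum_{j\ne i}\big\{w_{ij}(k)-(kq_i)^{-1}g(r_{ij}/(kq_i))\big\}^2\le n^{-c_0}/k$;
- (iv) the set $N_i=\{i\}\cup\{j:r_{ij}\le q_in^{1-\delta}\}$ meets at most $n^{1-c_0}$ of the sets $N_{i'}$, $i'\in\mathcal I$.

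**Remark.** Assumption (A2) imposes no moment and covers all Student and symmetric stable laws. Its independence requirement is stronger than the martingale-type condition of Almanjahie et al. (2020), since it excludes feedback from errors to later covariates. Assumption (A3) covers Huber's score and $u/\sqrt{1+u^2}$. For nearest neighbor bandwidths and a kernel bounded between positive constants on $[0,1]$, (A4) holds for *every* design in *every* semi-metric space. Assumption (A5) is needed only for the exact results, and it is verified in Section 5.

Under (A5), let $s_0$ be the median of $|\epsilon_1|$, and put
$$\lambda(s)=\int\psi'(z)f(sz)\,\mathrm dz,\qquad \zeta_j=\frac{\psi(\epsilon_j/s_0)}{\lambda(s_0)},\qquad Q=\mathrm E[1/q(X_1);X_1\in\mathcal S].$$
With $\tau_0^2=\mathrm E\zeta_1^2$ and $\tau^2=\tau_0^2Q\|g\|_2^2$, define
$$R(k)=\tau^2/k+B^2(k/n)^{2\gamma}.$$
Its minimizer over $k>0$ is $k_*\asymp n^{2\gamma/(2\gamma+1)}$. Lemma A.4 shows that $L(k)/R(k)\to1$ in probability, uniformly on $\mathcal K_n$, whatever the tails are. Any loss of rate below is therefore due to the selection rule alone.

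## 4. Asymptotic results

Put
$$v_n=\frac1{n^2}\sum_{i\in\mathcal I}\epsilon_i^2,\qquad U(k)=\max_{i\in\mathcal I}|\Delta_i(k)|+k^{-1/2}.$$
Thus $v_n$ is the variance of $n^{-1}\sum_{i\in\mathcal I}\epsilon_i$, given the covariates and the absolute errors.

**Theorem 4.1** *Assume (A1)–(A4). With probability tending to one, for all $k\in\mathcal K_n$ we have $U(k)\le C$ and*
$$\Big|\frac{\mathrm{CV}(k)}n-\frac1n\sum_{i\in\mathcal I}\epsilon_i^2-L(k)\Big|\le C\ell^5\sqrt{v_n}\,U(k).\tag{1}$$
*On the same event, with $\kappa_n=\max_kU(k)/\sqrt{L(k)}$,*
$$\sqrt{L(\widehat k)}\le\min_k\sqrt{L(k)}+C\ell^5\kappa_n\sqrt{v_n},\qquad L(\widehat k)\le\min_kL(k)+C\ell^5\sqrt{v_n}.\tag{2}$$

Under (A5), $\kappa_n=O_{\mathrm P}(\ell)$ by Lemma A.4. For infinite-dimensional Gaussian covariates, the optimal rates are typically slower than every power of $n$ (Mas, 2012). The next result addresses that regime.

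**Corollary 4.2** *Assume (A1)–(A4), and suppose that $n^\eta\min_kL(k)\xrightarrow{\mathrm P}\infty$ for every $\eta>0$. If $\mathrm E|\epsilon_1|^p<\infty$ for some $p>1$, then cross-validation is asymptotically optimal.*

For regular designs the condition is exact, and no regularity of the tail is assumed.

**Theorem 4.3** *Assume (A1)–(A5), and let $\alpha^*=(2\gamma+1)/(\gamma+1)$. Cross-validation is asymptotically optimal if and only if*
$$t^{\alpha^*}\,\mathrm P(|\epsilon_1|>t)\to0\quad\text{as}\quad t\to\infty.\tag{3}$$

To describe the failure, let $W$ be a Brownian motion, and let $G$ be the continuous version of
$$G(x)=\frac{x}{\|g\|_2}\int_0^\infty g(xt)\,\mathrm dW(t),\qquad G(0)=0.$$
Note that $\operatorname{Var}G(x)=x$. Let $M$ be the maximum of $2G(x)-x$ over $x\ge0$, and let $\xi$ be its location. Independently of $W$, define
$$Z=\frac{\sum_{j\ge1}e_j\Gamma_j^{-1/\alpha}b(X_j')}{B\big\{\sum_{j\ge1}\Gamma_j^{-2/\alpha}/(Qq(X_j'))\big\}^{1/2}}.$$
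Here the $\Gamma_j$ are the points of a unit Poisson process on $(0,\infty)$, the $e_j$ are i.i.d. random signs, and the $X_j'$ are i.i.d. with the law of $X_1$ given $X_1\in\mathcal S$. The three sequences are independent. This is a marked version of the self-normalized limit of Logan et al. (1973). Finally, put $\bar v_n=n^{-2}\sum_{i\in\mathcal I}\epsilon_i^2/(Qq_i)$, so that $\bar v_n\asymp v_n$.

**Theorem 4.4** *Assume (A1)–(A5), and let $\overline F$ be regularly varying with index $-\alpha$.*

*(a) Let $1<\alpha<\alpha^*$ and $\delta<(1-1/\alpha)\min(2,1/\gamma)$. Then*
$$\Big(\frac{\tau^2/\widehat k}{\bar v_n},\ \frac{B^2(\widehat k/n)^{2\gamma}}{\bar v_n}\Big)\xrightarrow{\mathrm d}\begin{cases}(\xi,0)&\text{if }M>Z_+^2,\\(0,Z^2)&\text{if }M<Z_+^2.\end{cases}$$
*In particular, $L(\widehat k)/\bar v_n$ converges in law to a positive finite variable. Moreover, $\log\widehat k/\log n$ converges in law to*
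$$2-\frac2\alpha\ \text{ with probability }1-\pi,\qquad 1-\frac{1-1/\alpha}{\gamma}\ \text{ with probability }\pi,$$
*where $\pi=\mathrm P(M<Z_+^2)\in(0,1/2)$.*

*(b) If $0<\alpha\le1$, then $\mathrm P\big(L(\widehat k)\ge n^{-\delta}\ell^{-13}\big)\to1$.*

The two exponents in (a) lie on opposite sides of the optimal one. Part (b) includes Cauchy errors. There the accuracy is limited by the arbitrary lower end of the search range.

**Corollary 4.5** *In Theorem 4.4(a), suppose that $g=1$ on $(0,1]$ and $q=1$, as for uniform nearest neighbor weights. Then*
$$\pi=\tfrac12\big(1-\mathrm Ee^{-Z^2/2}\big)\le\tfrac12\big(1-e^{-1/2}\big)<0.2 .$$

## 5. Application to projection semi-metrics

Let $d(x,x')=|\Pi x-\Pi x'|$ for a fixed measurable map $\Pi:\mathcal F\to\mathbb R^D$, such as the scores of a curve on $D$ fixed directions. Let $\theta=\vartheta\circ\Pi$ and $\mathcal S=\Pi^{-1}(S_0)$, with $S_0$ compact. Let $K\ge0$ be nonincreasing and Lipschitz on $[0,1]$, positive at $0$, and zero beyond $1$. This includes the quadratic kernel of Almanjahie et al. (2020). Write $\omega_D$ for the volume of the unit ball.

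**Proposition 5.1** *Suppose that $(\Pi X_i)$ is stationary and geometrically $\beta$-mixing. Near $S_0$, let its marginal density $f_X$ be positive and $\mathcal C^2$, and let $\vartheta$ be $\mathcal C^3$. Suppose that $\operatorname{div}(f_X^2\nabla\vartheta)\neq0$ on a subset of $S_0$ of positive measure, and that $\delta<\min(D,4)/(D+4)$. Then (A4) and (A5) hold with $\gamma=2/D$, both for the global bandwidths $h_k=(k/(n\omega_D))^{1/D}$ and for nearest neighbor bandwidths. The same is true on a flat torus, where $S_0$ may be the whole space.*

Under these conditions and (A1)–(A3), the threshold is
$$\alpha^*=\frac{D+4}{D+2}.$$
For Student errors, cross-validation is then optimal exactly when the degrees of freedom exceed this number.

For example, take $D=1$, $\delta<1/6$ and $3/2$ degrees of freedom. The best bandwidth has order $n^{-1/5}$ and gives a loss of order $n^{-4/5}$. The selected bandwidth has order either $n^{-1/3}$ or $n^{-1/6}$, each with positive limiting probability. In both cases the loss has order $n^{-2/3}$.

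## 6. Conclusion and future research

For symmetric errors independent of a regular design, least squares cross-validation keeps the accuracy of the robust equivariant smoother exactly under (3). In particular, it remains optimal for a range of errors with infinite variance. For tail indices between $1$ and $\alpha^*$, it undersmooths or oversmooths by a power of $n$, at random.

Three questions are not settled here. The first is feedback from errors to later covariates, as in functional autoregression. The second is asymmetric contamination, where the criterion and the smoother have different targets. The third is a necessary condition in the slow-rate regime, for which Corollary 4.2 gives only sufficiency.

## Appendix

Throughout, $n$ is large. Explicit probability bounds are conditional on covariates that satisfy the inequalities in (A4), and those in (A5) when it is assumed. Put
$$S(k)=\sum_{i\in\mathcal I}\epsilon_i\Delta_i(k),\qquad \mathcal C(k)=\frac{\mathrm{CV}(k)}n-\frac1n\sum_{i\in\mathcal I}\epsilon_i^2=L(k)-\frac2nS(k).\tag{4}$$
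Then $\widehat k$ minimizes $\mathcal C$.

**Proof of Theorem 4.1 and Corollary 4.2** Lemma A.1 below gives $U(k)\le C$. Lemma A.3 with $J=\mathcal I$, together with (4), gives (1). If $k^\circ$ minimizes $L$, then
$$L(\widehat k)-L(k^\circ)\le C\ell^5\sqrt{v_n}\,\{U(\widehat k)+U(k^\circ)\}.$$
The bounds $U\le\kappa_n\sqrt L$ and $U\le C$ give the two parts of (2).

For the corollary we may take $p\le2$. Then $\sqrt{v_n}\le n^{-1}(\sum_i|\epsilon_i|^p)^{1/p}=O_{\mathrm P}(n^{1/p-1})$, and the second part of (2) applies. □

**Lemma A.1** *Under (A1)–(A4), there are a constant $C_1$ and an event $\mathcal E$ with $\mathrm P(\mathcal E^c)\le e^{-c\ell^3}$ on which the following holds for all $i\in\mathcal I$ and $k\in\mathcal K_n$. We have $|\Delta_i(k)|\le C_1$, and replacing one response by any real number changes $\Delta_i(k)$ by at most $C\ell^3/k$.*

**Proof of Lemma A.1** Choose $\eta\in(0,1/10)$ with $(1-2\eta)\psi(1)>2\eta\sup\psi$. Choose $A\ge1+\sup|\theta|$ with $\overline F(A-\sup|\theta|)\le\eta/2$. Let $\mathcal E$ be the event that every $\mu=\sum_jw_{ij}(k)\delta_{Y_j}$ satisfies $\mu[-A,A]\ge1-\eta$ and
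$$c|J|\le\mu(J)\le C|J|\quad\text{for all intervals }J\subset[-5A,5A]\text{ with }|J|\ge\ell^3/k.\tag{5}$$

The first requirement fails with probability at most $e^{-ck}$, by Hoeffding's inequality. For (5), divide $[-5A,5A]$ into equal cells of length between $\ell^3/(4k)$ and $\ell^3/(3k)$. For a cell $J$, a fixed multiple of $k\mu(J)$ is a sum of independent $[0,1]$-valued variables, with total mean of order $\ell^3$. By Chernoff's bound, it is within a factor two of its mean outside an event of probability $e^{-c\ell^3}$. A union bound over the cells, $i$ and $k$ gives the bound on $\mathrm P(\mathcal E^c)$.

Work on $\mathcal E$, and let $\mu'$ be obtained from $\mu$ by replacing at most one response. The two measures differ by at most $C/k$ on any set, so $\mu'[-A,A]\ge1-2\eta$. Hence $|m(\mu')|\le A$ and $s(\mu')\le2A$. The upper bound in (5) gives $s(\mu')\ge c$. By the choice of $\eta$, all zeros of $\Psi_{\mu'}(\cdot,s(\mu'))$ lie in $[-3A,3A]$.

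Let $x=\ell^3/k$. By (5),
$$\mu'(-\infty,m(\mu)+x]\ge\tfrac12+cx-C/k>\tfrac12,\qquad \mu'(-\infty,m(\mu)-x]\le\tfrac12-cx+C/k<\tfrac12.$$
Thus $|m(\mu')-m(\mu)|\le x$. The same comparison for the intervals with center $m(\mu')$ and radii $s(\mu)\pm2x$ gives $|s(\mu')-s(\mu)|\le2x$. Since $\psi$ and $u\psi'(u)$ are bounded,
$$\sup_t|\Psi_{\mu'}(t,s(\mu'))-\Psi_\mu(t,s(\mu))|\le Cx.$$
Finally, (A3) and (5) give
$$-\partial_t\Psi_\mu(t,s(\mu))\ge c\quad\text{for almost all }|t|\le3A.\tag{6}$$
Therefore $|T(\mu')-T(\mu)|\le Cx$. □

The next lemma adapts the dyadic decomposition of Bousquet et al. (2020). Choosing the blocks at random lets us replace their uniform stability constant by a sum of squares.

**Lemma A.2** *Let $e_1,\dots,e_n$ be independent random signs, and let $\phi_i$ be a function of them that does not depend on $e_i$. Let $\partial_j\phi_i$ be half the difference between its values at $e_j=1$ and $e_j=-1$. For $p\ge2$,*
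$$\Big\|\sum_ie_i(\phi_i-\mathrm E\phi_i)\Big\|_p\le\sqrt2\,p\lceil\log_2n\rceil\Big(\sum_{i,j}\|\partial_j\phi_i\|_p^2\Big)^{1/2}.$$

**Proof of Lemma A.2** Martingale differences $d_j$ satisfy (Rio, 2009)
$$\Big\|\sum_jd_j\Big\|_p^2\le p\sum_j\|d_j\|_p^2.\tag{7}$$
Add zero functions so that the number of indices is $N=2^{\lceil\log_2n\rceil}$. Order the indices arbitrarily, and form the nested dyadic partitions into blocks of size $2^l$. Let $\phi_i^l$ be obtained from $\phi_i$ by integrating out the signs in the level-$l$ block that contains $i$. Then $\phi_i^0=\phi_i$, and the last level gives $\mathrm E\phi_i$.

Let $J$ be a level-$l$ block and $J'$ its sibling. For $i\in J$, the difference $\phi_i^l-\phi_i^{l+1}$ does not depend on the signs in $J$. Revealing the signs in $J'$ one at a time writes it as a sum of martingale differences with norms at most $\|\partial_j\phi_i\|_p$. Two applications of (7) give
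$$\Big\|\sum_{i\in J}e_i(\phi_i^l-\phi_i^{l+1})\Big\|_p^2\le p^2\sum_{i\in J,\,j\in J'}\|\partial_j\phi_i\|_p^2.$$
By the triangle and Cauchy–Schwarz inequalities, level $l$ contributes at most
$$p\Big(N2^{-l}\sum_J\sum_{i\in J,\,j\in J'}\|\partial_j\phi_i\|_p^2\Big)^{1/2}.$$
Under a uniformly random ordering, two distinct indices lie in sibling level-$l$ blocks with probability $2^l/(N-1)$. Sum over $l$, average over the orderings and apply Jensen's inequality. □

**Lemma A.3** *Assume (A1)–(A4). Let $J\subset\mathcal I$ be determined by the covariates and the absolute errors. With probability at least $1-1/n$, for all $k\in\mathcal K_n$,*
$$\Big|\sum_{i\in J}\epsilon_i\Delta_i(k)\Big|\le C\ell^5\Big(\sum_{i\in J}\epsilon_i^2\Big)^{1/2}U(k).$$

**Proof of Lemma A.3** Condition also on the absolute errors, and write $\mathrm P'$, $\mathrm E'$ and $\|\cdot\|_p$ for the conditional quantities. The signs $e_i$ of the errors are independent and symmetric. By Markov's inequality, we may assume $\mathrm P'(\mathcal E^c)\le e^{-c\ell^3}$ at the cost of an event of probability $e^{-c\ell^3}$.

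Let $\widetilde\Delta_i$ be $\Delta_i(k)$ clipped to $[-C_1,C_1]$. It equals $\Delta_i(k)$ on $\mathcal E$, and it depends only on the signs $e_j$ with $w_{ij}(k)>0$. Take $p=\ell$. Lemma A.1 gives
$$\|\partial_j\widetilde\Delta_i\|_p\le C\ell^3/k+Ce^{-c\ell^2}\le C\ell^3/k,$$
so that $\sum_j\|\partial_j\widetilde\Delta_i\|_p^2\le C\ell^6/k$. Put $a^2=\sum_{i\in J}\epsilon_i^2$. Lemma A.2 and (7) yield
$$\Big\|\sum_{i\in J}\epsilon_i(\widetilde\Delta_i-\mathrm E'\widetilde\Delta_i)\Big\|_p\le\frac{C\ell^5a}{\sqrt k},\qquad \Big\|\sum_{i\in J}\epsilon_i\mathrm E'\widetilde\Delta_i\Big\|_p\le\sqrt\ell\,a\max_i|\mathrm E'\widetilde\Delta_i|,$$
and $\|\widetilde\Delta_i-\mathrm E'\widetilde\Delta_i\|_p\le C\ell^{7/2}/\sqrt k$.

A variable exceeds $e^4$ times its $L^\ell$ norm with probability at most $n^{-4}$. So, outside an event of probability $2n^{-2}$, the three bounds hold pointwise up to this factor for all $i$ and $k$. On $\mathcal E$, the third gives $\max_i|\mathrm E'\widetilde\Delta_i|\le C\ell^{7/2}U(k)$. Adding the first two completes the proof. □

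The exact results need two further lemmas.

**Lemma A.4** *Assume (A1)–(A5), and put $\Lambda_i(k)=(kq_i)^{-1}\sum_{j\ne i}g(r_{ij}/(kq_i))\zeta_j$. There is $c_1\in(0,c_0]$ such that, with probability tending to one, uniformly in $i\in\mathcal I$ and $k\in\mathcal K_n$,*
$$\Delta_i(k)=(k/n)^\gamma b_i+\Lambda_i(k)+O(n^{-c_1}\rho_k),\qquad U(k)\le C\ell\rho_k.\tag{8}$$
*Moreover, $\max_k|L(k)/R(k)-1|\xrightarrow{\mathrm P}0$.*

**Proof of Lemma A.4** By Hoeffding's inequality, a $w_{ij}(k)$-weighted mean of independent variables bounded by $a$ is within $a\ell/\sqrt k$ of its expectation, except with probability $2e^{-c\ell^2}$. We use this for polynomially many sums at once.

Fix $i$ and $k$, with $\mu$ as in Lemma A.1. Put $d_j=\theta(X_j)-\theta(X_i)$ and $u=(k/n)^{\gamma/2}+\ell/\sqrt k\le n^{-c}$. By (A5-i), $\mu(\theta(X_i)+J)=\mathrm P(\epsilon_1\in J)+O(u)$ for each given interval $J$. Apply this to the half-lines ending at $\pm Cu$ and to the centered intervals of radii $s_0\pm C'u$, with $C$ and then $C'$ large. Since $f$ is positive and continuous, we obtain $|m(\mu)-\theta(X_i)|+|s(\mu)-s_0|\le Cu$. Hence $|\Psi_\mu(\theta(X_i),s(\mu))|\le Cu$, and (6) gives $|\Delta_i(k)|\le Cu$.

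Let $\Phi(x,s)=\mathrm E\psi((\epsilon_1+x)/s)$. This function is odd in $x$, and $\partial_x\Phi(x,s)=\int\psi'(z)f(sz-x)\,\mathrm dz$. By (A2) and (A3), $\Phi(x,s)=x\lambda(s)+O(|x|^3)$, and $\lambda$ is positive and Lipschitz.

For $(t,s)$ within $Cu$ of $(0,s_0)$, the variables $\psi((\epsilon_j+d_j-t)/s)-\psi(\epsilon_j/s_0)$ with $w_{ij}(k)>0$ are bounded by $Cu$ and uniformly Lipschitz in $(t,s)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ gives, uniformly in these $(t,s)$,
$$\Psi_\mu(\theta(X_i)+t,s)=\sum_jw_{ij}\psi(\epsilon_j/s_0)+\lambda(s)\Big(\sum_jw_{ij}d_j-t\Big)+O\Big(u^3+\frac{u\ell}{\sqrt k}\Big).$$
At $(t,s)=(\Delta_i(k),s(\mu))$ the left side vanishes. Therefore
$$\Delta_i(k)=\sum_jw_{ij}d_j+\sum_jw_{ij}\zeta_j+O(u\ell\rho_k).$$
Use (A5-ii) for the first sum. By (A5-iii) and Hoeffding's inequality, the second sum differs from $\Lambda_i(k)$ by $O(\ell n^{-c_0/2}k^{-1/2})$. Also $|\Lambda_i(k)|\le C\ell/\sqrt k$. This proves (8).

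Now put $\Upsilon_i=\{(k/n)^\gamma b_i+\Lambda_i(k)\}^2/R(k)$. We have $\mathrm E\Lambda_i(k)=0$ and $\mathrm E\Lambda_i(k)^2=\tau_0^2(\|g\|_2^2+O(1/k))/(kq_i)$. The ergodic theorem then shows that $n^{-1}\sum_{i\in\mathcal I}\mathrm E\Upsilon_i\to1$, uniformly in $k$.

Each $\Upsilon_i$ has bounded moments of every order and depends only on the errors indexed by $N_i$. In the expansion of $\mathrm E\{\sum_i(\Upsilon_i-\mathrm E\Upsilon_i)\}^{2p}$, a term vanishes if one of its sets $N_i$ is disjoint from all the others. By (A5-iv), at most $C_p(n^{2-c_0})^p$ terms remain. Take an integer $p>2/c_0$, and apply Markov's inequality and a union bound over $k$. Together with (8), this proves the last assertion. □

Suppose now that, along a sequence of sample sizes, there are numbers $a_n$ and $\beta\in(0,2)$ with
$$n\overline F(xa_n)\le Cx^{-\beta}\qquad(0<x\le1).\tag{9}$$
Put $\eta=c_1/5$ and $I=\{i\in\mathcal I:|\epsilon_i|>a_nn^{-\eta}\}$. Define
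$$V^2=\sum_{i\in I}\frac{\epsilon_i^2}{Qq_i},\qquad Z_n=\frac1{BV}\sum_{i\in I}\epsilon_ib_i,$$
with $Z_n=0$ if $I$ is empty. By symmetry of the signs, $\mathrm EZ_n^2\le C$. Let $\mathcal G$ be generated by the covariates, $I$ and $(\epsilon_i)_{i\in I}$.

**Lemma A.5** *Under (A1)–(A5) and (9), there is a process $H_n$ such that, uniformly in $k\in\mathcal K_n$,*
$$S(k)=V\{BZ_n(k/n)^\gamma+\tau H_n(k)\}+o_{\mathrm P}(1)(a_n+V)\rho_k.\tag{10}$$
*Let $m$ be $\mathcal G$-measurable, with $m\to\infty$ and $m/n^{1-\delta}\to0$ in probability. Then the conditional law given $\mathcal G$ of $G_n(x)=\sqrt m\,H_n(m/x)$ converges weakly, in probability, to the law of $G$. The convergence is for the norm $\sup_{x>0}|\cdot|/(1+x)$.*

**Proof of Lemma A.5** Integrating (9) gives
$$n\mathrm E\big[\epsilon_1^2;|\epsilon_1|\le xa_n\big]\le Cx^{2-\beta}a_n^2\qquad(0<x\le1).\tag{11}$$
Take $x=n^{-\eta}$. By Lemma A.3 and (8), the indices in $\mathcal I\setminus I$ contribute $o_{\mathrm P}(a_n)\rho_k$ to $S(k)$.

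Next, $\mathrm E|I|\le Cn^{2\eta}$ and $\sum_{i\in I}|\epsilon_i|\le C|I|^{1/2}V$. So the remainders in (8) contribute $o_{\mathrm P}(1)V\rho_k$ to the sum over $I$. By (A5-iv), the expected number of pairs $i\neq i'$ in $I$ with $N_i\cap N_{i'}\neq\emptyset$ is at most $Cn^{4\eta-c_0}\to0$. Hence the sets $N_i$, $i\in I$, are disjoint with probability tending to one.

When they are disjoint and $I\ne\emptyset$, define
$$W_n(t)=\frac1{\tau_0\sqrt Q\,V}\sum_{i\in I}\frac{\epsilon_i}{q_i}\sum_{j\ne i:\ r_{ij}\le tq_i}\zeta_j,\qquad 0\le t\le n^{1-\delta},$$
and keep $W_n$ constant afterwards. Otherwise, let $W_n$ be an independent simple random walk. Write $g(x)=\nu[x,1]$ for a finite measure $\nu$ on $(0,1]$, and put
$$H_n(k)=\frac1{k\|g\|_2}\int W_n(uk)\,\nu(\mathrm du).$$
On the event of disjointness, $\sum_{i\in I}\epsilon_i\Lambda_i(k)=\tau VH_n(k)$. This proves (10).

Given $\mathcal G$, the $\zeta_j$ in $W_n$ have distinct indices outside $I$. They are therefore independent and symmetric. Each is conditioned on an event of probability $1-o(1)$, so its variance is $\tau_0^2+o(1)$. Thus $W_n(t)$ is a sum of independent, centered, uniformly bounded terms. For $t\le n^{1-\delta}$, its variance is $(1+o(1))t+O(1)$, and it is always at most $Ct$. By the functional central limit theorem, $W_n(m\,\cdot)/\sqrt m$ converges conditionally to $W$ on compact intervals. Since $G(x)=x\|g\|_2^{-1}\int W(u/x)\,\nu(\mathrm du)$, it follows that $G_n$ converges to $G$ on every interval $[1/A,A]$.

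Finally, $|H_n(k)|\le Ck^{-1}\sup_{t\le k}|W_n(t)|$. By Doob's inequality, this supremum has conditional $L^2$ norm at most $C\sqrt k$. Hence $\sup_{x\ge A}|G_n(x)|/x$ has norm at most $C/\sqrt A$. Summing over dyadic ranges of $k\ge Am$ gives the same bound for $\sup_{x\le1/A}|G_n(x)|$. Both bounds also hold for $G$, and letting $A\to\infty$ finishes the proof. □

**Proof of Theorem 4.3** Put $t_n=n^{1/\alpha^*}$, and note that $t_n\asymp n/\sqrt{k_*}$.

*Sufficiency.* Under (3), condition (9) holds with $a_n=t_n$ and $\beta=\alpha^*$. Also $n\overline F(t_n)\to0$ and $n\mathrm E[\epsilon_1^2;|\epsilon_1|\le t_n]=o(t_n^2)$, so $V=o_{\mathrm P}(t_n)$. Since $R(k)\asymp\rho_k^2$ and $R(k)\ge c(1/k+1/k_*)$, Lemma A.5 with $m=k_*$ gives, uniformly in $k$,
$$\rho_k\le C\sqrt{k_*}\,R(k),\qquad |H_n(k)|\le O_{\mathrm P}(1)\frac{1+k_*/k}{\sqrt{k_*}}\le O_{\mathrm P}(1)\sqrt{k_*}\,R(k).$$
By (10), $\max_k|S(k)|/(nR(k))\xrightarrow{\mathrm P}0$. Lemma A.4 and (4) now give $\mathcal C(k)/L(k)\to1$ in probability, uniformly in $k$. This implies optimality.

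*Necessity.* Suppose that $t^{\alpha^*}\overline F(t)\ge c$ along a sequence $t\to\infty$. We first choose sample sizes at which (9) holds. Fix $\beta\in(\alpha^*,2)$. For each such $t$, let $a$ maximize $u^\beta\overline F(u)$ over $[0,t]$. Then $a\to\infty$ and
$$a^{\alpha^*}\overline F(a)\ge a^{\alpha^*-\beta}\,t^\beta\overline F(t)\ge t^{\alpha^*}\overline F(t)\ge c.$$
Take $n=\lceil1/\overline F(a)\rceil$ and $a_n=a$, passing to a subsequence with distinct values of $n$. Then (9) holds by maximality, $n\overline F(a_n)\to1$, and $a_n\ge ct_n$.

With probability bounded away from zero, some $i\in\mathcal I$ has $|\epsilon_i|>a_n$. Hence, for suitable constants, the $\mathcal G$-measurable event $A_n=\{V\ge ca_n,\ |Z_n|\le C\}$ has probability bounded away from zero.

Suppose that cross-validation is optimal. We have
$$R(zk_*)/R(k_*)=(2\gamma z^{-1}+z^{2\gamma})/(2\gamma+1),$$
so Lemma A.4 implies $\widehat k/k_*\xrightarrow{\mathrm P}1$. Let $k'=\lfloor k_*/2\rfloor$. From $\mathcal C(\widehat k)\le\mathcal C(k')$ we get
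$$S(k')-S(\widehat k)\le nL(k')/2\le Cn/k_*$$
with probability tending to one. Multiply by $\sqrt{k_*}/V$ and apply Lemma A.5 with $m=k_*$. The processes $G_n$ are asymptotically equicontinuous, so for a fixed constant $C_2$,
$$G_n(2)-G_n(1)\le C_2+o_{\mathrm P}(1)\quad\text{on }A_n.$$
Given $\mathcal G$, the left side converges in law to $G(2)-G(1)$. This normal variable is nondegenerate, because $G(2)$ and $G(1)$ have different variances. It exceeds $C_2+1$ with positive probability, which is a contradiction. □

**Proof of Theorem 4.4** *Step 1: the large errors.* Define $a_n$ by $n\,\mathrm P(X_1\in\mathcal S)\overline F(a_n)=1$, so that $a_n=n^{1/\alpha+o(1)}$. Potter's bounds give (9) for any $\beta\in(\alpha,2)$.

The largest values of $|\epsilon_i|/a_n$, $i\in\mathcal I$, converge in finite-dimensional law to $(\Gamma_j^{-1/\alpha})$ (LePage et al., 1981). Their signs are independent, and their positions are sampled uniformly without replacement from $\mathcal I$. By the ergodic theorem, the attached pairs $(b_i,q_i)$ converge jointly to $(b(X_j'),q(X_j'))$. By (11) and the symmetry of the signs, the smaller errors have a uniformly small effect on $V^2/a_n^2$ and on $\sum_{i\in I}\epsilon_ib_i/a_n$.

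Consequently $Z_n\xrightarrow{\mathrm d}Z$, and $V/a_n$ converges in law to a positive finite variable. With $v=V^2/n^2$, we also have $v/\bar v_n\xrightarrow{\mathrm P}1$ and $v=n^{2/\alpha-2+o_{\mathrm P}(1)}$. The variable $Z$ is symmetric. It is almost surely nonzero, because its numerator is a series with random signs and infinitely many nonzero terms.

*Step 2: the Gaussian limit.* The last bounds in the proof of Lemma A.5 show that $G$ is continuous at $0$ and that $G(x)=o(x)$ at infinity. So $M$ is attained. A continuous Gaussian process on a $\sigma$-compact metric space, with nondegenerate increments, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). Hence $\xi$ is well defined.

The Gaussian process $e^{-t/2}G(e^t)$ is stationary, with correlations bounded by $Ce^{-|t|/2}$, and is therefore ergodic. It follows that, almost surely,
$$G(x)>\sqrt x\quad\text{for arbitrarily small }x>0.\tag{12}$$
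In particular, $M>0$ and $\xi>0$.

For $z>0$, the event $\{M\le z\}$ contains a ball about zero for the norm of Lemma A.5, so it has positive probability. Since $M$ is a convex function of $G$, the log-concavity of Gaussian measures (Borell, 1974) makes $\log\mathrm P(M\le z)$ concave, hence continuous, on $(0,\infty)$. Thus $M$ has no atoms, and $M\ne Z_+^2$ almost surely. As $M$ is also unbounded, $0<\pi<1/2$.

*Step 3: part (a).* Put $m=\tau^2/v$, $x_k=m/k$ and $y_k=B(k/n)^\gamma/\sqrt v$. Since $1<\alpha<\alpha^*$, we have $m\to\infty$ and $m/k_*\to0$ in probability. Lemmas A.4 and A.5 give, uniformly in $k$,
$$\mathcal C(k)/v=x_k-2G_n(x_k)+y_k^2-2Z_ny_k+o_{\mathrm P}(1)(1+x_k+y_k^2).$$
Because $Z_n$ is $\mathcal G$-measurable, $(G_n,Z_n)$ converges in law to the independent pair $(G,Z)$.

The product $x_ky_k^{1/\gamma}$ does not depend on $k$. It has order $(m/k_*)^{1+1/(2\gamma)}$, which tends to zero. So every finite cluster point of the candidates $(x_k,y_k)$ lies on one of the two nonnegative half-axes. Conversely, for $x,y>0$, the point $(x,0)$ is approached by $k=\lfloor m/x\rfloor$, and $(0,y)$ is approached by $k=\lfloor n(y\sqrt v/B)^{1/\gamma}\rfloor$. By the condition on $\delta$, both belong to $\mathcal K_n$ with probability tending to one.

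Pass to an almost sure representation of these limits. The function $x-2G(x)+y^2-2Zy$ grows like $x+y^2$, so $(x_{\widehat k},y_{\widehat k})$ stays bounded. Each of its cluster points minimizes this function over the two half-axes. On the first half-axis the minimum is $-M$, attained only at $(\xi,0)$. On the second it is $-Z_+^2$, attained only at $(0,Z_+)$. These values differ almost surely, which proves the joint convergence. The remaining assertions follow from $R(k)/v=x_k+y_k^2$, Lemma A.4 and the order of $v$.

*Step 4: part (b).* Now $v\ge n^{-o_{\mathrm P}(1)}$. Apply Lemma A.5 with $m=n^\delta$, and fix $\varepsilon>0$. By (12), there is $A$ such that, with probability at least $1-\varepsilon$ for large $n$, some integer $k\in[m,Am]$ has $H_n(k)\ge(Am)^{-1/2}$. Uniformly on this range, $(k/n)^\gamma=o(m^{-1/2})$ and $L(k)=O_{\mathrm P}(1/m)=o_{\mathrm P}(\sqrt{v/m})$. By (10), $\mathcal C(k)\le-\tau\sqrt{v/(Am)}$ with probability at least $1-2\varepsilon$.

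On the other hand, (1) and (8) give $\mathcal C(\widehat k)\ge-C\ell^6\sqrt v\,\rho_{\widehat k}$ with probability tending to one. Hence $\rho_{\widehat k}^2\ge c/(Am\ell^{12})$ with probability at least $1-3\varepsilon$. Lemma A.4 completes the proof, since $\varepsilon$ is arbitrary. □

**Proof of Corollary 4.5** Here $G(x)=xW(1/x)$ is a Brownian motion, so $\mathrm P(M>z)=e^{-z/2}$. The formula for $\pi$ follows from the symmetry of $Z$. Since $q=1$, we have $Q=\mathrm P(X_1\in\mathcal S)$ and $\mathrm EZ^2=Q\,\mathrm Eb^2(X_1')/B^2=1$. Jensen's inequality gives the bound. □

**Proof of Proposition 5.1** For $u\in S_0$ and $n^{-1/D}\le h\le h_0$, with $h_0$ small, consider the bounded functions
$$\phi_0(z)=\mathbb 1\{|z-u|\le h\},\qquad \phi_1(z)=K(|z-u|/h),\qquad \phi_2(z)=\phi_1(z)\frac{\vartheta(z)-\vartheta(u)}h.$$
With probability tending to one, uniformly in $u$, $h$ and $l=0,1,2$,
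$$\Big|\sum_{j\le n}\phi_l(\Pi X_j)-n\mathrm E\phi_l(\Pi X_1)\Big|\le\ell^4\sqrt{nh^D}.\tag{13}$$
To see this, split the indices into $\lceil\ell^2\rceil$ residue classes. By the coupling of Berbee (1979), each class can be replaced by an i.i.d. sample, with total failure probability at most $Cne^{-c\ell^2}$. Apply Bernstein's inequality to each class on a net of mesh $n^{-3}$ in $(u,h)$. Between net points, the functions change by $O(1/n)$ outside a shell of probability $O(1/n)$. By the same inequality, each such shell contains $O(\ell^3)$ observations.

Put $K_0=\int K(|z|)\,\mathrm dz$ and $K_2=\int K(|z|)z_1^2\,\mathrm dz$. By Taylor's formula, the three expectations in (13) are
$$\omega_Df_X(u)h^D(1+O(h)),\qquad K_0f_X(u)h^D(1+O(h)),\qquad h^{D+1}\Big\{\frac{K_2\operatorname{div}(f_X^2\nabla\vartheta)}{2f_X}(u)+O(h)\Big\}.$$

Take $q=f_X\circ\Pi$ for global bandwidths and $q=1$ for nearest neighbor bandwidths. In both cases, the bandwidth at $X_i$ satisfies
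$$n\omega_Df_X(\Pi X_i)h^D=kq_i(1+O(n^{-c})).$$
Deleting the term $j=i$ changes the sums by $O(1)$. So (13) gives (A4), (A5-i) and (A5-ii), with $\gamma=2/D$ and
$$b=\frac{K_2}{2K_0}\Big(\frac q{\omega_Df_X}\Big)^{2/D}\frac{\operatorname{div}(f_X^2\nabla\vartheta)}{f_X^2}.$$
Here the random part of the bias is $O(h\ell^4/\sqrt k)=O(n^{-c}\rho_k)$.

For (A5-iii), let $g(x)=\omega_DK(x^{1/D})/K_0$, which is Hölder continuous on $[0,1]$. If $d(X_i,X_j)\le2h$, then (13) and the monotonicity of the counts give
$$r_{ij}/(kq_i)=(d(X_i,X_j)/h)^D+O(n^{-c}).$$
The differences in (A5-iii) are therefore $O(n^{-c}/k)$, except for $O(n^{-c}k)$ indices near the edge of the ball, where they are $O(1/k)$. Only $O(k)$ of them are nonzero, which proves (A5-iii).

Finally, each $N_i$ has radius $O(n^{-\delta/D})$. By (13), it meets $O(n^{1-\delta})$ of the other sets, which gives (A5-iv). All these arguments are local, so they apply unchanged on a flat torus. □
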